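\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rque}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathrm{Var}}
\newcommand{\MSE}{\mathrm{MSE}}

\title{A Short Derivation of the Mean Squared Error\\ of the Bagged Sample Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bagging replaces an estimator by its average over $N$ bootstrap batches of size $m$. Mihelich, Dognin, Shu and Blot computed the exact Mean Squared Error (MSE) of the bagged sample variance, and deduced that for large samples the benefit of bagging depends on whether the kurtosis exceeds $\frac32$. Their proof extracts the coefficients of symmetric polynomials from a generating function. In this paper, we obtain the same formula, for all values of the parameters, in a few lines. We write the variance of the ordinary sample variance in terms of $\E(X_1-X_2)^4$ and use this one identity twice, for the population and for the empirical distribution. The kurtosis criterion follows in a form that is exact at every sample size. This form also corrects the original criterion when $m$ stays bounded and when the kurtosis equals $\frac32$.
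\end{abstract}

\section{Introduction}

Bagging, introduced by Breiman \cite{breiman}, averages the values of an estimator over $N$ batches of size $m$, each drawn with replacement from a sample of size $n$. Much of its theory, for instance the study of U-statistics by Buja and Stuetzle \cite{buja}, concerns the limit $N=\infty$. Mihelich, Dognin, Shu and Blot \cite{mdsb} keep $N$ finite. They show that the MSE of any bagged estimator has the form $F/N+G$. Their main result evaluates $F$ and $G$ for the unbiased sample variance, and leads to a criterion on the kurtosis and on $N$ for bagging to be useful.

The form $F/N+G$ comes from a standard conditioning argument; Scornet \cite[Theorem 3.3]{scornet} had obtained it for random forests. The work lies in evaluating $F$, and the only earlier proof we know of is that of \cite{mdsb}. It introduces three sums, over pairs, triples and quadruples of observations, and computes their expectations. It then finds four combinatorial coefficients from mixed derivatives of a generating function. Finally, for the comparison with the non-bagged estimator, it quotes the classical formula for the variance of the sample variance.

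We show that this classical formula is all that is needed. Our contributions are the following:
\begin{itemize}
\item We prove the exact formula of \cite{mdsb} without the three sums, the coefficients or the generating function. The classical formula applies to sampling with replacement from a finite population \cite{cho}, hence to the bootstrap. In its usual form, however, it leaves a further expansion to do, namely the expectation of the empirical fourth central moment. We remove this step by using $\delta=\frac12\E(X_1-X_2)^4$ in place of the fourth central moment. On average, resampling just multiplies $\delta$ by $\frac{n-1}{n}$, the probability that two random indices differ.
\item We deduce a necessary and sufficient condition for bagging to lower the MSE, valid for all $n$, $m$ and $N$. The criterion of \cite{mdsb} is its leading term when $n$ and $m$ are large.
\end{itemize}

The ingredients are old, and we claim only their use to shorten the proof. Viewing a batch as an i.i.d.\ sample from the empirical distribution is due to Efron \cite{efron}. The splitting into uncorrelated terms by which we reprove the classical formula is an instance of the Hoeffding decomposition \cite{hoeffding,efronstein}. The factor $\frac{n-1}{n}$ is the familiar ratio between the V-statistic and the U-statistic of a kernel vanishing on the diagonal. The value of $\E(X_1-X_2)^4$ is also one of the moments computed in \cite{mdsb}.

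Section~\ref{sec:general} sets the notation and recalls the general decomposition. Section~\ref{sec:variance} states the results on the sample variance, and Section~\ref{sec:examples} illustrates them on three distributions. The proofs are in the supplementary material after the references, and they depend on no cited result. Our numbering follows the arXiv version of \cite{mdsb}, to which all our comments refer.

\section{Bagged Estimators: Fix the Data First}\label{sec:general}

\subsection{Notation and Definitions}

Let $L=(X_1,\dots,X_n)$ consist of independent copies of a random variable $X$. Let $U=(U(1),\dots,U(m))$ be uniform on $\{1,\dots,n\}^m$ and independent of $L$, and put $L_U=(X_{U(1)},\dots,X_{U(m)})$. Let $B=(U^1,\dots,U^N)$ consist of independent copies of $U$, independent of $L$. The bagged version of an estimator $\hat\theta$ of a real number $\theta$ is
\[
\tilde\theta(L,B)=\frac1N\sum_{i=1}^N\hat\theta(L_{U^i}),
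\]
and $\MSE(\tilde\theta)=\E_{(L,B)}\big((\tilde\theta-\theta)^2\big)$. A subscript on $\E$ or $\V$ names the variables being integrated, the others being held fixed. As in \cite{mdsb}, $\hat\theta(L_u)$ is assumed square integrable for each $u\in\{1,\dots,n\}^m$.

\subsection{MSE of a General Bagged Estimator}

\begin{thm}[\cite{mdsb}; see also \cite{scornet}]\label{thm1}
Put
\begin{align*}
F&=\E_L\big(\V_U(\hat\theta(L_U))\big),\\
G&=\V_L\big(\E_U(\hat\theta(L_U))\big)+\big(\E_L\E_U(\hat\theta(L_U))-\theta\big)^2 .
\end{align*}
For every $N\ge1$:
\begin{enumerate}
\item $\E_{(L,B)}(\tilde\theta)=\E_L\E_U(\hat\theta(L_U))$;
\item $\V_{(L,B)}(\tilde\theta)=F/N+\V_L\big(\E_U(\hat\theta(L_U))\big)$;
\item $\MSE(\tilde\theta)=F/N+G$.
\end{enumerate}
\end{thm}

\begin{rque}
The terms $F$ and $G$ are nonnegative and do not involve $N$, so the MSE is nonincreasing in $N$ with limit $G$. The version for regression follows by applying item 3 at each input and integrating over the input.
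\end{rque}

\section{The Case of the Sample Variance}\label{sec:variance}

From now on $n,m\ge2$, and $X$ is real with a finite fourth moment. Its central moments of orders two and four are $\mu_2$ and $\mu_4$. The target is $\theta=\mu_2$, and the estimator is
\[
\hat v(y_1,\dots,y_k)=\frac1{k-1}\sum_{i=1}^k(y_i-\bar y)^2,
\qquad \bar y=\frac1k\sum_{i=1}^k y_i .
\]
We write $\tilde v$ for its bagged version, and set
\[
r=\frac{n-1}{n},\qquad V=\V_L(\hat v(L)),\qquad
c_k=\frac{4k-6}{k-1}=4-\frac{2}{k-1}.
\]

\subsection{Exact Bias and Variance}

The main theorem is the following.

\begin{thm}[\cite{mdsb}]\label{thm2}
For all $n,m\ge2$ and $N\ge1$:
\begin{enumerate}
\item $\E_{(L,B)}(\tilde v)=\frac{n-1}{n}\mu_2$;
\item $\V_{(L,B)}(\tilde v)=F/N+\V_L\big(\E_U(\hat v(L_U))\big)$;
\item $\MSE(\tilde v)=\V_{(L,B)}(\tilde v)+\mu_2^2/n^2$.
\end{enumerate}
Here $F=\E_L\big(\V_U(\hat v(L_U))\big)$ is given by
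\begin{align}
F={}&\frac{n-1}{nm(m-1)}\Big(3m-3+\frac{n^2-2n+3}{n^2}(6-4m)\Big)\mu_2^2\nonumber\\
&+\frac{n-1}{nm(m-1)}\Big(m-1+\frac{n-1}{n^2}(6-4m)\Big)\mu_4,\label{eq:Flong}
\end{align}
and
\begin{equation}\label{eq:Glong}
\V_L\big(\E_U(\hat v(L_U))\big)=\frac{(3-n)(n-1)}{n^3}\mu_2^2+\frac{(n-1)^2}{n^3}\mu_4 .
\end{equation}
\end{thm}

Our tool is the classical formula for the non-bagged estimator, in the following form.

\begin{prop}\label{prop}
Let $Y_1,\dots,Y_k$, $k\ge2$, be i.i.d.\ with variance $\sigma^2$ and a finite fourth moment. Put $\delta=\frac12\E\big((Y_1-Y_2)^4\big)$. Then
\[
\E\big(\hat v(Y_1,\dots,Y_k)\big)=\sigma^2,\qquad
\V\big(\hat v(Y_1,\dots,Y_k)\big)=\frac{\delta-c_k\sigma^4}{k},
\]
and $\delta=\E\big((Y_1-\E Y_1)^4\big)+3\sigma^4$.
\end{prop}

Applied to the sample $L$, it gives
\begin{equation}\label{eq:V}
\MSE(\hat v(L))=V=\frac1n\Big(\mu_4-\frac{n-3}{n-1}\mu_2^2\Big).
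\end{equation}
Applied to the batch $L_U$, it will show that the left side of \eqref{eq:Glong} is $r^2V$ and that
\begin{equation}\label{eq:F}
mF=r(\mu_4+3\mu_2^2)-c_m\,r^2(V+\mu_2^2).
\end{equation}
Formula \eqref{eq:Flong} is \eqref{eq:F} written out.

\subsection{Comparison with the Non-Bagged Estimator}

If $\mu_2=0$, both estimators vanish almost surely. Assume therefore that $\mu_2>0$, and let $\kappa=\mu_4/\mu_2^2$ be the kurtosis. Define
\begin{equation}\label{eq:D}
D=\frac{\mu_2^2}{n^2}\left(\frac{2n-1}{n}\Big(\kappa-\frac32\Big)+\frac{7n-3}{2n(n-1)}\right).
\end{equation}

\begin{thm}\label{thm3}
For all $n,m\ge2$ and $N\ge1$,
\begin{equation}\label{eq:diff}
\MSE(\tilde v)-\MSE(\hat v(L))=\frac FN-D .
\end{equation}
Bagging strictly lowers the MSE if and only if $D>0$ and $N>N^*:=F/D$.

Now fix the law of $X$ and let $n\to\infty$. With all error terms uniform in $m$,
\begin{equation}\label{eq:asym}
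mF=\mu_4-\mu_2^2+\frac{2\mu_2^2}{m-1}+O\Big(\frac1n\Big),\qquad
n^2D=2\mu_4-3\mu_2^2+O\Big(\frac1n\Big),
\end{equation}
and there are three cases.
\begin{enumerate}
\item If $\kappa<\frac32$, then for all large $n$ bagging raises the MSE, whatever $m$ and $N$ are.
\item If $\kappa>\frac32$, then $D>0$ for every $n$, and
\[
N^*=\frac{\mu_4-\mu_2^2+\frac{2\mu_2^2}{m-1}}{2\mu_4-3\mu_2^2}\,\frac{n^2}{m}\,\big(1+O(1/n)\big).
\]
\item If $\kappa=\frac32$, then $D>0$ for every $n$, and
\[
N^*=\frac{m+3}{7(m-1)}\,\frac{n^3}{m}\,\big(1+O(1/n)\big).
\]
\end{enumerate}
\end{thm}

When $n$ and $m$ both tend to infinity, \eqref{eq:diff} and \eqref{eq:asym} give the expansion of \cite{mdsb},
\[
\MSE(\tilde v)-\MSE(\hat v(L))
=\frac{\mu_4-\mu_2^2}{Nm}-\frac{2\mu_4-3\mu_2^2}{n^2}+o\Big(\frac1{Nm}+\frac1{n^2}\Big).
\]
Cases 1 and 2 then give the criterion of \cite[Theorem 3.3]{mdsb}, namely
\begin{equation}\label{eq:old}
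\kappa>\frac32\qquad\text{and}\qquad
N>\frac{\mu_4-\mu_2^2}{2\mu_4-3\mu_2^2}\,\frac{n^2}{m}.
\end{equation}
This criterion needs three qualifications: the bound on $N$ holds up to a factor $1+o(1)$, the batch size must tend to infinity, and the value $\kappa=\frac32$ must be set aside. Section~\ref{sec:examples} shows that none of them can be dropped.

\begin{rque}
The proof explains the number $\frac32$. The average of $\hat v$ over all batches is $r\hat v(L)$, the sample variance with divisor $n$. To leading order, the factor $r$ saves $2(\kappa-1)\mu_2^2/n^2$ in variance and costs $\mu_2^2/n^2$ in squared bias, and these balance at $\kappa=\frac32$. The sign of $D$ thus answers the old question of whether to divide by $n$ or by $n-1$; see for instance \cite{rosenthal}. In particular, dividing by $n$ attains the limiting MSE $G$ with no resampling.
\end{rque}

\section{Examples}\label{sec:examples}

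\subsection{Rademacher Distribution}

Let $X=\pm1$ with equal probabilities, $n=2$ and $m=3$. With probability $\frac12$ the two observations agree, and $\hat v(L_U)=0$. Otherwise $\hat v(L_U)$ equals $0$ with probability $\frac14$ and $\frac43$ with probability $\frac34$, so its conditional variance is $\frac13$. Hence $F=\frac16$. This agrees with \eqref{eq:F}: here $r=\frac12$, $V=1$ and $c_3=3$, so $3F=2-\frac32$.

\subsection{Gaussian Distribution}

For a standard Gaussian variable, the bound in \eqref{eq:old} is $2n^2/(3m)$. For $m=2$, Theorem~\ref{thm3} gives $N^*\sim2n^2/3$, which is twice that bound. For $m=n$, formulas \eqref{eq:F} and \eqref{eq:D} give
\[
F=\frac{2n^2-4n+6}{n^3},\qquad D=\frac{3n-1}{n^2(n-1)},\qquad
N^*=\frac{2n}{3}-\frac{16}{9}+O\Big(\frac1n\Big).
\]
So $N=\lfloor 2n/3\rfloor$ lowers the MSE for all large $n$, although it does not satisfy \eqref{eq:old} literally.

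\subsection{A Distribution of Kurtosis $3/2$}

Let $X$ be uniform on $\{-1,0,1\}$. Then $\mu_2=\mu_4=\frac23$ and $\kappa=\frac32$, so \eqref{eq:old} fails. By case 3, bagging nevertheless lowers the MSE at every sample size once $N$ is large enough. For $m=n$ the threshold is $N^*\sim n^2/7$.

\section{Conclusion}

The exact MSE found by Mihelich, Dognin, Shu and Blot follows from two uses of the formula for the non-bagged sample variance. Once that formula is written in terms of differences of observations, the only resampling probability to compute is the chance $1/n$ that two indices coincide. The same calculation gives the exact number of batches beyond which bagging helps.

\clearpage
\appendix
\begin{center}\Large\bfseries Supplementary Material\end{center}

\section{Proof of Theorem \ref{thm1}}

This is the standard argument. Given $L$, the estimator $\tilde\theta$ is the mean of $N$ independent copies of $\hat\theta(L_U)$. Therefore
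\[
\E_B(\tilde\theta)=\E_U(\hat\theta(L_U)),\qquad
\V_B(\tilde\theta)=\frac1N\V_U(\hat\theta(L_U)).
\]
Items 1 and 2 are now the laws of total expectation and total variance. Adding the squared bias gives item 3. \qed

\section{Proof of Theorem \ref{thm2}}

\begin{proof}[Proof of Proposition \ref{prop}]
The statement is invariant under translation, so assume $\E Y_1=0$. The binomial formula gives $\delta=\E(Y_1^4)+3\sigma^4$. Next,
\[
\hat v=\frac1k\sum_{i}Y_i^2-\frac{2}{k(k-1)}\sum_{i<j}Y_iY_j ,
\]
so $\E(\hat v)=\sigma^2$. The terms on the right are pairwise uncorrelated. Indeed, the squares are independent, and the product of the centered term $Y_iY_j$ with any other term contains $Y_i$ or $Y_j$ exactly once, so it has mean zero. Adding the variances,
\[
k\,\V(\hat v)=\E(Y_1^4)-\sigma^4+\frac{2\sigma^4}{k-1}=\delta-c_k\sigma^4 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
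Given $L$, the batch $L_U$ is an i.i.d.\ sample of size $m$ from the empirical distribution of $L$, whose variance is $\frac1n\sum_i(X_i-\bar X)^2=r\hat v(L)$. By Proposition~\ref{prop},
\begin{align}
\E_U(\hat v(L_U))&=r\,\hat v(L),\label{eq:condmean}\\
m\,\V_U(\hat v(L_U))&=\tfrac12\E_U\big((X_{U(1)}-X_{U(2)})^4\big)-c_m\,r^2\,\hat v(L)^2 .\label{eq:condvar}
\end{align}
The right side of \eqref{eq:condmean} has mean $r\mu_2=\mu_2-\mu_2/n$ and variance $r^2V$. With Theorem~\ref{thm1} and \eqref{eq:V}, this gives items 1--3 and \eqref{eq:Glong}.

Now average \eqref{eq:condvar} over $L$. The difference $X_{U(1)}-X_{U(2)}$ vanishes when $U(1)=U(2)$. Given the opposite event, which has probability $r$, it is distributed as $X_1-X_2$. Since $\frac12\E\big((X_1-X_2)^4\big)=\mu_4+3\mu_2^2$ and $\E_L(\hat v(L)^2)=V+\mu_2^2$, we get
\[
mF=r(\mu_4+3\mu_2^2)-c_m\,r^2(V+\mu_2^2),
\]
which is \eqref{eq:F}. Substituting $c_m$ and \eqref{eq:V},
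\[
F=\frac{r}{m(m-1)}\left((m-1)(\mu_4+3\mu_2^2)+(6-4m)\frac{(n-1)\mu_4+(n^2-2n+3)\mu_2^2}{n^2}\right),
\]
which is \eqref{eq:Flong}.
\end{proof}

\section{Proof of Theorem \ref{thm3}}

We have shown that $\MSE(\tilde v)=F/N+r^2V+\mu_2^2/n^2$ and $\MSE(\hat v(L))=V$. Since $1-r^2=(2n-1)/n^2$, the difference is
\[
\frac FN-\frac{(2n-1)V-\mu_2^2}{n^2}.
\]
By \eqref{eq:V}, $V=\frac{\mu_2^2}{n}\big(\kappa-\frac32+\frac{n+3}{2(n-1)}\big)$. As $(2n-1)(n+3)-2n(n-1)=7n-3$, the second fraction equals $D$. This proves \eqref{eq:diff}, and the exact criterion follows because $F\ge0$.

As $n\to\infty$, we have $r=1+O(1/n)$ and $V=O(1/n)$, while $2\le c_m<4$. So \eqref{eq:F} gives $mF=\mu_4+(3-c_m)\mu_2^2+O(1/n)$ uniformly in $m$. This is the first half of \eqref{eq:asym}, and the second half is read from \eqref{eq:D}.

If $\kappa<\frac32$, then $D<0$ for large $n$, which is case 1. If $\kappa\ge\frac32$, then $D>0$ for every $n$ by \eqref{eq:D}. Moreover, the main term of $mF$ in \eqref{eq:asym} is then at least $\mu_2^2/2$, so its relative error is $O(1/n)$ uniformly in $m$. For $\kappa>\frac32$, dividing the two estimates in \eqref{eq:asym} gives case 2. For $\kappa=\frac32$,
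\[
mF=\frac{m+3}{2(m-1)}\,\mu_2^2\,\big(1+O(1/n)\big),\qquad
D=\frac{7\mu_2^2}{2n^3}\,\big(1+O(1/n)\big),
\]
and dividing gives case 3. \qed

\end{document}
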